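# A Short Proof that EM Converges in the Naive Bayes Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis, Tzamos and Zampetakis proved that population EM converges globally, at an explicit geometric rate, in the balanced Naive Bayes model with i.i.d. binary features. We give a short proof with a better rate. A change of measure expresses the ratio of consecutive errors as the mean of an explicit nonnegative function, and two pointwise bounds on that function finish the argument. The same computation handles mixtures of two Gaussians. It also gives a self-contained proof that Power Pretrained EM converges exponentially fast when the symmetry of the features is unknown to the algorithm. The printed quantitative form of that last result needs two corrections, which we explain.

## 1 Introduction

The *Expectation-Maximization (EM)* algorithm [DLR77] is the standard way to fit a model with latent variables, but its global convergence is understood in few cases. Balanced mixtures of two Gaussians were settled in [XHM16, DTZ17]. Daskalakis, Tzamos and Zampetakis [DTZ18] then treated the *Naive Bayes model* with two equally likely classes and conditionally i.i.d. binary features. Their central result, Theorem 8, is a global contraction bound. From it they deduce the Gaussian case, and from a robust version of it they deduce the convergence of their bootstrapped algorithm, Power Pretrained EM.

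Their proof follows the *sensitivity method* of [DTZ17].¹ In that method one shows that the update is monotone in the current guess, applies the mean value theorem in the true parameter, and bounds the resulting derivative from below. The last step takes two lemmas already for Gaussians. Wu and Zhou [WZ19, Lemma 3] take another route in the Gaussian case: they prove that the update is concave and bound its derivative at the truth. This gives the rate for guesses that are too large, while a rate for guesses that are too small needs a further estimate.

We compute the error of one EM step exactly and read off its sign and size. The proof of the contraction bound then needs no monotonicity or concavity of the update, no comparison between instances, and no derivative of the update.

The tools are familiar. Changing measure to the centered distribution is a standard device in the Gaussian analysis of EM; see [WZ19, WB21]. Bounding $1-\tanh y$ by $e^{-y}$ and evaluating a moment generating function appears in [DTZ17, Lemma 2]. The saving comes from applying these devices to the error itself, and symmetrizing before making any estimate.

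**Our Results.** Our main result recovers Theorems 2 and 8 of [DTZ18] in full, with the exponent $(n-2)/2$ in the rate improved to $(n-1)/2$.

**Theorem 1 (Global Convergence).** *With $n\ge2$ conditionally i.i.d. binary features, population EM started at any nonzero guess with equal coordinates converges geometrically to the true parameters, up to exchanging the classes.*

The same argument gives their Theorems 3 and 9, with no reduction between models.

**Theorem 2 (Gaussians).** *For a balanced mixture of two univariate Gaussians with known common variance, population EM converges geometrically from any nonzero guess.*

Finally, we prove their Theorem 5 and a corrected form of its quantitative version, Theorem 11.

**Theorem 3 (Power Pretrained EM).** *With $n\ge3$ conditionally i.i.d. binary features and a random start, Power Pretrained EM converges geometrically to the true parameters with high probability, without being told that the features are identically distributed.*

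The formal statements are Theorems 4, 5 and 6, and the proofs are in the appendices. We do not revisit the other results of [DTZ18], on two unequal features and on finite samples.

¹ Our comparison rests on the main text of [DTZ18] and on the full sensitivity proof in [DTZ17]. The appendices of [DTZ18] were not available to us.

## 2 Preliminaries

Fix $\mu\in(0,1)$ and put $\boldsymbol\mu=\mu\mathbf 1$. Let $\mathbb E_\mu$ denote expectation over $\boldsymbol x\in\{\pm1\}^n$ with independent coordinates of mean $\mu$, so that $\mathbb E_0$ is the uniform average. The model is the equal mixture of the laws with means $\boldsymbol\mu$ and $-\boldsymbol\mu$. The population EM iteration [DTZ18, Eq. (2.2)] is $\boldsymbol\lambda^{(t+1)}=M(\boldsymbol\lambda^{(t)})$, where

$$M(\boldsymbol\lambda)=\mathbb E_\mu\big[\boldsymbol x\tanh(\boldsymbol\theta\cdot\boldsymbol x)\big],\qquad \boldsymbol\theta=\tanh^{-1}\boldsymbol\lambda .$$

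Scalar functions act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The map $M$ is odd and sends $(-1,1)^n$ into itself. Throughout,

$$\alpha=\tanh^{-1}\mu,\qquad \boldsymbol d=\boldsymbol\theta-\alpha\mathbf 1,\qquad\text{so that}\qquad \lambda_i-\mu=\frac{\sinh d_i}{\cosh\theta_i\cosh\alpha}. \tag{2.1}$$

We have $\boldsymbol\mu=\mathbb E_\mu\boldsymbol x$ and $1-\tanh y=e^{-y}/\cosh y$. Also, the law with mean $\boldsymbol\mu$ has density $e^{\alpha\mathbf 1\cdot\boldsymbol x}/\cosh^n\alpha$ with respect to the uniform law. Hence

$$M(\boldsymbol\lambda)-\boldsymbol\mu=-\mathbb E_\mu\left[\frac{\boldsymbol x\,e^{-\boldsymbol\theta\cdot\boldsymbol x}}{\cosh(\boldsymbol\theta\cdot\boldsymbol x)}\right]=-\frac1{\cosh^n\alpha}\,\mathbb E_0\left[\frac{\boldsymbol x\,e^{-\boldsymbol d\cdot\boldsymbol x}}{\cosh(\boldsymbol\theta\cdot\boldsymbol x)}\right].$$

Averaging the terms at $\boldsymbol x$ and $-\boldsymbol x$ proves the identity on which all our results rest.

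**Lemma 1 (Error of One Step).** *For every $\boldsymbol\lambda\in(-1,1)^n$,*

$$M(\boldsymbol\lambda)-\boldsymbol\mu=\frac1{\cosh^n\alpha}\,\mathbb E_0\left[\boldsymbol x\,\frac{\sinh(\boldsymbol d\cdot\boldsymbol x)}{\cosh(\boldsymbol\theta\cdot\boldsymbol x)}\right].$$

## 3 Convergence with Many i.i.d. Features

By symmetry, $M(\lambda\mathbf 1)=m(\lambda)\mathbf 1$ for a scalar function $m$. Let $S=\sum_i x_i$, and write $\theta$ and $d$ for the common coordinates of $\boldsymbol\theta$ and $\boldsymbol d$. Average the coordinates in Lemma 1 and divide by (2.1). For $\lambda\ne\mu$ this gives

$$\frac{m(\lambda)-\mu}{\lambda-\mu}=\frac1{n\cosh^{n-1}\alpha}\;\mathbb E_0\left[S\cdot\frac{\sinh (dS)}{\sinh d}\cdot\frac{\cosh\theta}{\cosh(\theta S)}\right]. \tag{3.2}$$

The integrand is nonnegative, so EM never overshoots. When $\lambda<\mu$ we drop its last factor, and when $\lambda>\mu$ we bound it by $S^2$. The result is the following.

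**Theorem 4.** *Let $n\ge2$, let $\mu,\lambda^{(0)}\in(0,1]$, and let $\lambda^{(t+1)}=m(\lambda^{(t)})$. Then $\lambda^{(t+1)}$ lies between $\lambda^{(t)}$ and $\mu$, and*

$$\big|\lambda^{(t+1)}-\mu\big|\le\kappa^{(t)}\big|\lambda^{(t)}-\mu\big|,\qquad \kappa^{(t)}=\Big(1-\min(\lambda^{(t)},\mu)^2\Big)^{\frac{n-1}2}.$$

*The factors $\kappa^{(t)}$ are nonincreasing and $\kappa^{(0)}<1$, so the convergence is geometric.*

Appendix A contains the remaining few lines of the proof.

## 4 Application to Mixtures of Two Gaussians

For the equal mixture of $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(-\mu,\sigma^2)$, the population EM iteration is [DTZ17]

$$\lambda^{(t+1)}=\mathbb E_{x\sim\mathcal N(\mu,\sigma^2)}\big[x\tanh(\lambda^{(t)}x/\sigma^2)\big].$$

Lemma 1 used only that a component of the mixture is an exponential tilt of a symmetric law. Gaussians have this property too, so we recover the rate of [DTZ17, Theorem 1].

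**Theorem 5.** *For all $\mu,\lambda^{(0)}>0$, the Gaussian iterates satisfy*

$$\big|\lambda^{(t+1)}-\mu\big|\le\exp\Big(-\frac{\min(\lambda^{(t)},\mu)^2}{2\sigma^2}\Big)\big|\lambda^{(t)}-\mu\big|,$$

*and the contraction factor is nonincreasing in $t$.*

See Appendix B for the computation.

## 5 Pre-Training via Power EM

We now allow guesses with unequal coordinates. The idea of [DTZ17, DTZ18] is that near the origin EM acts as power iteration on the covariance matrix, which aligns the guess with $\boldsymbol\mu$.

### 5.1 The Algorithm

**Power Pretrained EM $(L,s,r)$**

1. Draw $\boldsymbol v$ uniformly from $[-1,1]^n$ or from $[0,1]^n$. (Both choices occur in [DTZ18].)
2. Compute $\tilde{\boldsymbol\lambda}=M^L(s\boldsymbol v)$, where $s>0$ is small.
3. Restart EM at $\boldsymbol\lambda^{(0)}=r\tilde{\boldsymbol\lambda}/\|\tilde{\boldsymbol\lambda}\|_\infty$.

Theorem 11 of [DTZ18] assumes $\mu\in(\delta,1-\delta)$ and takes

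$$L\ge\frac{\log(n/\varepsilon)}{\log(1+(n-1)\delta)},\qquad \kappa=(1-\delta)^{\frac{n-2}2}. \tag{5.3}$$

It asserts that, with probability at least $1/\mathrm{poly}(n)$, the errors $E_t$ in step 3 satisfy $E_{t+1}\le\kappa E_t+\varepsilon$. Errors must be measured up to exchanging the classes, and $n\ge3$ is needed for $\kappa<1$. Beyond this, the printed statement needs two corrections.

*The scaling.* The printed algorithm takes $s=1/(2\|\boldsymbol v\|_1)$ and restarts at $\tilde{\boldsymbol\lambda}/s$. For $\boldsymbol v=\mathbf 1$, Theorem 4 shows that this point tends to $2n\boldsymbol\mu$ as $L\to\infty$. If $\mu>1/(2n)$, it leaves the cube and EM is undefined. The algorithm above follows the informal description in [DTZ18]: start at a small magnitude, then enlarge.

*The meaning of $\delta$.* It must be a lower bound on $\mu^2$ rather than on $\mu$, in agreement with Theorem 8 and Lemma 3 of [DTZ18]. Indeed, for $n=3$ the ratio (3.2) equals $(1-2\lambda\mu+\lambda^2)/(1+3\lambda^2)$. Take $\mu=0.1$ and $\delta=0.09$. Along an orbit with equal coordinates the ratio tends to $0.99/1.03>0.96>\sqrt{1-\delta}$. So for small $\varepsilon$ the printed rate fails even after perfect alignment.

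### 5.2 Convergence

Write $\bar v$ for the average coordinate of $\boldsymbol v$, and $\operatorname{osc}\boldsymbol v=\max_iv_i-\min_iv_i$. The step of dropping the denominator in Lemma 1 extends to arbitrary guesses, and the spread of the coordinates is easy to control.

**Lemma 2 (Unequal Coordinates).** *Let $\boldsymbol\lambda\in(-1,1)^n$, and let $j$ minimize $|d_j|$. Then*

$$\|M(\boldsymbol\lambda)-\boldsymbol\mu\|\le K\|\boldsymbol\lambda-\boldsymbol\mu\|,\qquad K=\cosh\|\boldsymbol\theta\|_\infty\prod_{i\ne j}\frac{\cosh d_i}{\cosh\alpha}, \tag{5.4}$$

$$\operatorname{osc}M(\boldsymbol\lambda)\le(1-\mu^2)\operatorname{osc}\boldsymbol\theta. \tag{5.5}$$

This lemma, proved in Appendix C, yields the corrected theorem. It also yields a bound with no additive error, so the iterates converge to the true parameters exactly.

**Theorem 6.** *Let $n\ge3$, $0<\delta\le\frac12$, $\sqrt\delta\le\mu<1$, $0<\varepsilon\le1$ and $\kappa=(1-\delta)^{(n-2)/2}$. Run Power Pretrained EM with $r=\sqrt\delta$ and with $s$ sufficiently small in terms of $n$, $L$ and $\varepsilon$. Suppose that $\boldsymbol v\ne\mathbf 0$ satisfies*

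$$(1+(n-1)\delta)^L\,|\bar v|\ge 200\operatorname{osc}(\boldsymbol v)/\varepsilon. \tag{5.6}$$

*Then the errors $E_t=\|\boldsymbol\lambda^{(t)}-\operatorname{sign}(\bar v)\boldsymbol\mu\|$ satisfy, for all $t\ge0$,*

$$E_{t+1}\le\max(\kappa E_t,\varepsilon)\qquad\text{and}\qquad E_{t+1}\le\sqrt\kappa\,E_t .$$

*For $L$ as in (5.3), condition (5.6) has probability $1-O(n^{-1/2})$. For every $n$, this probability is at least an absolute positive constant.*

Appendix D gives the proof, followed by remarks on $\varepsilon>1$ and on other values of $r$.

## A Proof of Theorem 4

Let $\lambda\ne\mu$ lie in $(0,1)$, and call the ratio (3.2) $q$. Its integrand is nonnegative, even in the integer $S$, and zero at $S=0$. So $q\ge0$, and it suffices to bound the integrand for $S\ge1$.

*Case $\lambda<\mu$.* We have $\cosh\theta\le\cosh(\theta S)$. Differentiating $\mathbb E_0\cosh(dS)=\cosh^nd$ gives $\mathbb E_0[S\sinh(dS)]=n\sinh d\,\cosh^{n-1}d$. Since $\cosh\alpha=\cosh(\theta+|d|)\ge\cosh\theta\cosh d$,

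$$q\le\Big(\frac{\cosh d}{\cosh\alpha}\Big)^{n-1}\le\frac1{\cosh^{n-1}\theta}=(1-\lambda^2)^{\frac{n-1}2}.$$

*Case $\lambda>\mu$.* Now $0<d<\theta$, and

$$\frac{\sinh(dS)}{\sinh d}\le S\,\frac{\cosh(dS)}{\cosh d}\le S\,\frac{\cosh(\theta S)}{\cosh\theta}.$$

The first inequality is $\tanh(dS)\le S\tanh d$. The second holds because $\cosh(yS)/\cosh y$ has logarithmic derivative $S\tanh(yS)-\tanh y\ge0$ for $y\ge0$. So the integrand is at most $S^2$. Since $\mathbb E_0S^2=n$,

$$q\le\frac1{\cosh^{n-1}\alpha}=(1-\mu^2)^{\frac{n-1}2}.$$

Thus $m(\lambda)$ lies between $\lambda$ and $\mu$ and obeys the stated bound. Both facts extend by continuity to $\lambda=\mu$, to $\mu=1$, and to $\lambda=1$, where $S\tanh(\theta S)$ is read as $|S|$. In particular $\min(\lambda^{(t)},\mu)$ never decreases, so $\kappa^{(t)}$ never increases. ∎

## B Proof of Theorem 5

By scaling, take $\sigma=1$. Let $\lambda'$ be the update of $\lambda>0$, let $d=\lambda-\mu$, and let $z\sim\mathcal N(0,1)$. The derivation of Lemma 1, with density $e^{\mu z-\mu^2/2}$, gives

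$$\lambda'-\mu=e^{-\mu^2/2}\,\mathbb E\left[\frac{z\sinh(dz)}{\cosh(\lambda z)}\right],$$

which has the sign of $d$. If $\lambda\le\mu$, drop the denominator and use $\mu^2\ge\lambda^2+d^2$:

$$|\lambda'-\mu|\le|d|\,e^{(d^2-\mu^2)/2}\le|d|\,e^{-\lambda^2/2}.$$

If $\lambda>\mu$, then $\cosh(\lambda z)\ge\cosh(dz)$, so the integrand is at most $z\tanh(dz)\le dz^2$. Hence $\lambda'-\mu\le d\,e^{-\mu^2/2}$. In both cases $\lambda'$ lies between $\lambda$ and $\mu$, so the contraction factor never increases. ∎

## C Proof of Lemma 2

Let $P=\prod_i\cosh d_i$. We claim that for every unit vector $\boldsymbol u$,

$$\mathbb E_0\big[\,|\boldsymbol u\cdot\boldsymbol x|\,|\sinh(\boldsymbol d\cdot\boldsymbol x)|\,\big]\le\frac{P}{\cosh d_j}\,\|\sinh\boldsymbol d\|.$$

This implies (5.4): drop the denominator $\cosh(\boldsymbol\theta\cdot\boldsymbol x)\ge1$ in Lemma 1, and use (2.1) to express $\sinh d_i$ through $\lambda_i-\mu$.

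To prove the claim we may assume that all $d_i>0$, by changing signs of coordinates and by continuity. Put

$$g(y)=\frac{\sinh y}{y},\qquad B=\mathbb E_0\big[\boldsymbol x\boldsymbol x^{\mathrm T}g(\boldsymbol d\cdot\boldsymbol x)\big].$$

The entries of $B$ are nonnegative, because $g$ has nonnegative Taylor coefficients and every monomial in $\boldsymbol x$ has mean $0$ or $1$. Also $B\boldsymbol d=\mathbb E_0[\boldsymbol x\sinh(\boldsymbol d\cdot\boldsymbol x)]=\nabla P=P\tanh\boldsymbol d$. As in the classical Schur test, the inequality $2u_iu_k\le u_i^2d_k/d_i+u_k^2d_i/d_k$ gives

$$\boldsymbol u^{\mathrm T}B\boldsymbol u\le\max_i\frac{(B\boldsymbol d)_i}{d_i}=P\,\frac{\tanh d_j}{d_j}=\frac{P\,g(2d_j)}{\cosh^2d_j}.$$

By Cauchy–Schwarz and $g(2d_j)\le g(2d_i)$, the square of the left side of the claim is at most

$$(\boldsymbol u^{\mathrm T}B\boldsymbol u)(\boldsymbol d^{\mathrm T}B\boldsymbol d)\le\frac{P^2}{\cosh^2d_j}\sum_ig(2d_i)\,d_i\tanh d_i=\frac{P^2}{\cosh^2d_j}\sum_i\sinh^2d_i .$$

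This proves the claim.

For (5.5), fix $i\ne k$, and put $y=\theta_i-\theta_k$ and $R=\sum_{l\ne i,k}\theta_lx_l$. Only the two outcomes with $x_i\ne x_k$ contribute to $M_i-M_k$, and each has probability $(1-\mu^2)/4$. Therefore

$$|M_i-M_k|=\frac{1-\mu^2}2\,\Big|\mathbb E_\mu\big[\tanh(R+y)-\tanh(R-y)\big]\Big|\le(1-\mu^2)|y|. \qquad∎$$

## D Proof of Theorem 6

Condition (5.6) forces $\bar v\neq0$. Since $M$ is odd, we may assume $\bar v>0$. Put $\beta=\tanh^{-1}r\le\alpha$ and $w=\varepsilon r/80$.

**Step 1: pre-training.** We have $M(\mathbf 0)=\mathbf 0$, and the Jacobian there is $\Sigma=\mathbb E_\mu[\boldsymbol x\boldsymbol x^{\mathrm T}]=(1-\mu^2)I+\mu^2\mathbf 1\mathbf 1^{\mathrm T}$. Thus

$$\tilde{\boldsymbol\lambda}/s=\boldsymbol y+O(s\|\boldsymbol v\|_\infty^2),\qquad \boldsymbol y=\Sigma^L\boldsymbol v.$$

The implied constant depends only on $n$ and $L$, since $M$ is smooth near $\mathbf 0$ and polynomial in $\mu$. Now $\bar y=(1+(n-1)\mu^2)^L\bar v$, so (5.6) gives

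$$\operatorname{osc}\boldsymbol y\le\operatorname{osc}\boldsymbol v\le\varepsilon\bar y/200,\qquad \|\boldsymbol v\|_\infty\le2\bar y.$$

Hence, for $s$ small in terms of $n,L,\varepsilon$, every coordinate of $\boldsymbol\lambda^{(0)}$ lies in $[r(1-\varepsilon/160),\,r]$. As $\tanh^{-1}$ is $2$-Lipschitz on $[0,r]$,

$$\boldsymbol\theta^{(0)}\in[\beta-w,\beta]^n. \tag{D.1}$$

For $L$ as in (5.3), condition (5.6) holds whenever $|\sum_iv_i|\ge200\operatorname{osc}\boldsymbol v$. This event has positive probability for every $n$. It also contains the event $|\sum_iv_i|\ge400$, which has probability $1-O(n^{-1/2})$ by the Berry–Esseen theorem. This proves both probability statements.

**Step 2: near the truth.** Put $\boldsymbol z=(\boldsymbol\lambda-\boldsymbol\mu)/(1-\mu^2)$. The addition formula gives $z_i=\tanh d_i/(1+\mu\tanh d_i)$, or equivalently $\tanh d_i=z_i/(1-\mu z_i)$. Therefore

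$$|d_i|\le\tfrac14\ \Rightarrow\ |z_i|\le\tfrac43|d_i|,\qquad\qquad |z_i|\le\tfrac14\ \Rightarrow\ |d_i|\le2|z_i|. \tag{D.2}$$

Let

$$N=\big\{\boldsymbol\lambda:\ \|\boldsymbol z\|_\infty\le\tfrac14,\ \ \|\boldsymbol z\|\le4w\sqrt n\big\}.$$

On $N$ we have $\|\boldsymbol d\|\le8w\sqrt n\le\mu\sqrt n/10$. The function $\ell=\log\cosh$ satisfies $\ell'(\alpha)=\mu$ and $\ell''\le1$. So the factor in (5.4) obeys

$$\log K\le\ell(\alpha+\|\boldsymbol d\|)+\tfrac12\|\boldsymbol d\|^2-(n-1)\ell(\alpha)\le\mu\|\boldsymbol d\|+\|\boldsymbol d\|^2-(n-2)\ell(\alpha).$$

Since $n\ge3$ and $\ell(\alpha)\ge\mu^2/2$,

$$\mu\|\boldsymbol d\|+\|\boldsymbol d\|^2\le n\mu^2/12\le(n-2)\ell(\alpha)/2.$$

Hence $K\le(1-\mu^2)^{(n-2)/4}\le\sqrt\kappa\le e^{-nr^2/12}$. Using $ae^{-a^2/12}\le3/2$ with $a=r\sqrt n$, the next iterate has

$$\|\boldsymbol z'\|\le4w\sqrt n\,e^{-nr^2/12}\le6w/r<\varepsilon/4 .$$

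So a step from $N$ stays in $N$, multiplies the error by at most $\sqrt\kappa$, and ends with error at most $\varepsilon$.

**Step 3: the approach from below.** Let

$$A=\big\{\boldsymbol\lambda:\ \max_i\theta_i\le\alpha,\ \ \operatorname{osc}\boldsymbol\theta\le w,\ \ \|\boldsymbol\lambda-\boldsymbol\mu\|\le E_0\big\}.$$

By (D.1), $\boldsymbol\lambda^{(0)}\in A$. Any point with error at most $E_0$ satisfies

$$\max_i\theta_i\ge\beta-w, \tag{D.3}$$

since otherwise each of its coordinates would be farther from $\mu$ than the corresponding coordinate of $\boldsymbol\lambda^{(0)}$.

Take $\boldsymbol\lambda\in A\setminus N$, and put $b=\max_i\theta_i+w\ge\beta$ and $h=\alpha-b$. Then $0<b-2w\le\theta_i\le b$ and $|d_i|\le h+2w$. We must have $h\ge w$, since otherwise (D.2) would put $\boldsymbol\lambda$ in $N$. As $2\sinh2w\le r\le\tanh b$,

$$\frac{\cosh(h+2w)}{\cosh h}=1+\sinh(2w)\,(\tanh w+\tanh h)\le1+\tanh b\tanh h=\frac{\cosh\alpha}{\cosh b\cosh h}.$$

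Thus $\cosh d_i/\cosh\alpha\le1/\cosh b$ for all $i$, and (5.4) gives

$$K\le\cosh^{2-n}b\le\cosh^{2-n}\beta=\kappa.$$

It remains to check that $\boldsymbol\lambda'=M(\boldsymbol\lambda)$ lies in $A\cup N$. By (5.5), $\operatorname{osc}\boldsymbol\lambda'\le(1-\mu^2)w$. Lemma 1 gives $\boldsymbol d\cdot(\boldsymbol\lambda'-\boldsymbol\mu)\ge0$, and all $d_i<0$, so some $\lambda_i'\le\mu$. There are two cases.

- If some coordinate of $\boldsymbol\lambda'$ exceeds $\mu$, then $\|\boldsymbol z'\|_\infty\le w$, so $\boldsymbol\lambda'\in N$.
- Otherwise, (D.3) and $\operatorname{osc}\boldsymbol\lambda'\le w$ place all coordinates in $[r-2w,\mu]\subset[0,\mu]$. There $\tanh^{-1}$ is $(1-\mu^2)^{-1}$-Lipschitz. Hence $\operatorname{osc}\boldsymbol\theta'\le w$ and $\boldsymbol\lambda'\in A$.

The orbit therefore stays in $A\cup N$. A step from $A\setminus N$ has $E_{t+1}\le\kappa E_t$, and a step from $N$ has $E_{t+1}\le\min(\sqrt\kappa E_t,\varepsilon)$. Both claimed inequalities follow. ∎

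**Remark (large $\varepsilon$).** The bound $E_{t+1}\le\kappa E_t+\varepsilon$ is trivial for $\varepsilon>2\sqrt n$. For $1<\varepsilon\le2\sqrt n$ and $L$ as in (5.3), apply Theorem 6 with accuracy $1$. Its hypothesis holds when $|\sum_iv_i|\ge400\sqrt n\operatorname{osc}\boldsymbol v$. This event has positive probability for each $n$, and by the central limit theorem its probability is bounded away from $0$. So the probability bound $1/\mathrm{poly}(n)$ of [DTZ18] holds for every $\varepsilon>0$.

**Remark (other radii).** Exponential convergence does not depend on the choice $r=\sqrt\delta$. Keep the set $N$ above, and restart at any radius $r'\in(0,1)$. By Theorem 4, the orbit of $r'\mathbf 1$ enters the interior of $N$. By continuity, so does the orbit of every nearby point. Whenever $\bar v\ne0$, Step 1 produces such a point, up to sign, once $L$ is large and then $s$ is small.
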